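\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fp}{\mathfrak p}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Beyond the Noether Flow: Stochastic Gradient Descent\\ Along Symmetry Orbits Is Universal}
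\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Continuous symmetries turn the minimizers of a neural network into orbits, and stochastic gradient descent (SGD) keeps moving along these orbits after the loss has converged. Equivariance identities determine how the Noether charges drift during this motion, and they have led to the view that SGD settles at a unique noise equilibrium. We determine which symmetries guarantee this, and what can happen otherwise. Our main theorem concerns low-rank bilinear regression with an intercept: a vector field on the orbit of global minimizers is a limit of SGD drifts if and only if it is rotation-equivariant and obeys the charge equation. Consequently, every smooth flow on a closed manifold occurs, up to an arbitrarily small $C^1$ error, on an attractor of plain SGD with vanishing step sizes. The predictions can converge while the sharpness oscillates forever or the features follow a chaotic flow. The same holds for a softmax attention head. We also show that a reductive symmetry group guarantees convergence to the noise equilibrium exactly when its infinitesimal rotations commute with its stretches. This includes neuron rescalings and excludes matrix products. For a two-layer linear network with generic target and label noise covariance, SGD converges to the predicted equilibrium with probability zero.
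\end{abstract}

\section{Introduction}

Parameters related by a symmetry compute the same function, but they can have very different Hessians and hidden representations. A theory of curvature or representation learning must therefore say where training goes on a symmetry orbit. Gradient flow conserves Noether charges and so remembers its initialization. SGD does not conserve them \cite{kunin}. \citet{toolbox} derive their drift, called the \emph{Noether flow}, from a second-order equivariance identity: it is governed by the slope of the total gradient noise along the orbit. They ask how such identities can be combined with a concrete optimizer to give evolution laws for curvature.

The prevailing answer is the \emph{noise-equilibrium principle}: SGD moves along the orbit until the charges stop drifting, which happens where the total noise is smallest. \citet{equilibrium} prove existence and uniqueness of this point for one-parameter symmetries, and compute it for matrix factorization. Minimizing the gradient noise has since been used to predict sharpness, layer structure and universal (``Platonic'') representations \cite{thermo,platonic,sharpness,identity}. However, a product $UV^\top$ of inner dimension $h$ has $h^2$ symmetry directions and only $h(h+1)/2$ charges. The charge equation leaves $h(h-1)/2$ components of the velocity undetermined.

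A second line of work studies SGD near an arbitrary manifold of minimizers. Following \citet{katzenberger}, \citet{lwa} identify its limit over $\eta^{-2}$ steps of size $\eta$. For label noise, this limit decreases the trace of the Hessian \cite{blanc,damian,lwa}. For a specially designed loss and injected noise, it can run around a circle \cite{damian,lwa}. It is also known that the fluctuations of SGD circulate when the noise covariance does not commute with the Hessian \cite{chaudhari,limiting,layer}, and that with weight decay SGD diffuses along rotation orbits \cite{drift}. These results do not say which motions are possible in a standard model, or whether symmetry forces an equilibrium.

In this work, we show that the undetermined components are arbitrary. For least-squares regression with a rank-$h$ bilinear model, we find the closure of the set of all SGD drifts as the data set varies. The only constraints are rotation equivariance and the known charge equation. Limit cycles therefore occur at rank $3$, and Anosov flows at rank $4$. Unlike the chaos of large-step gradient descent \cite{chaos}, these behaviors persist as the step size tends to zero, and they take place among global minimizers.

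We then identify the symmetries for which the noise-equilibrium principle is a theorem about discrete SGD on an infinite horizon. It holds when the antisymmetric and symmetric generators of the group commute, and every other reductive group has a counterexample. It also fails for generic data in the two-layer linear network of \cite{equilibrium}, where no special construction is needed.

\paragraph{Organization.}
\Cref{sec:prelim} fixes the setting. \Cref{sec:main} states the law of motion, the universality theorem and the classification. \Cref{sec:dyn} derives cycles and chaos, and \Cref{sec:linear} treats linear networks. The appendix contains the proofs.

\section{Preliminaries: Symmetry, Noise and Slow Time}\label{sec:prelim}

Let $L_z$ be the loss on a random sample or minibatch $z$, and let $L=\E L_z$. The $L_z$ are smooth on an open subset of $\R^d$, and each of their derivatives is bounded on compact sets uniformly in $z$. SGD is the iteration
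\[
\theta_{k+1}=\theta_k-\eta_k\nabla L_{z_k}(\theta_k),\qquad z_k\text{ i.i.d.}
\]
The steps are either constant or \textbf{slowly decaying}, meaning $\eta_k=(k+k_0)^{-\gamma}$ with $0<\gamma\le\frac12$ and $k_0\ge1$. The \textbf{slow time} is $s_k=\sum_{j<k}\eta_j^2$, and it tends to infinity in both cases. For matrices, $\ip AB=\Tr(A^\top B)$ and $\|\cdot\|$ is the Frobenius norm.

A \textbf{symmetry field} is a smooth, locally defined vector field $X$ with $\ip{\nabla L_z}{X}\equiv0$ for all $z$. We write $DX$ for its Jacobian. The characteristic directions of continuous symmetries in \cite{toolbox} are examples.

\begin{definition}[Regular orbit]
A \textbf{regular orbit} is an embedded manifold $\cO$ of critical points of $L$ such that, at each $m\in\cO$, the Hessian $H=\nabla^2L(m)$ is positive semidefinite with kernel $T_m\cO$, and $T_m\cO$ is spanned by values of symmetry fields.
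\end{definition}

On a regular orbit the sample gradients are normal to $\cO$. Let $\Sigma=\E[\nabla L_z\nabla L_z^\top]$, and let $S=\Tr\Sigma$ be the \textbf{total noise}. There is a unique symmetric matrix $C$ that vanishes on $T_m\cO$ and solves $HC+CH=\Sigma$. We call
\[
\Omega=\tfrac12(HC-CH)
\]
the \textbf{circulation}. It is antisymmetric, and it vanishes exactly when $H\Sigma=\Sigma H$.

A closed group $G\subset\GL_d$ is \textbf{reductive} if its Lie algebra is the sum of its antisymmetric part $\fk$ and its symmetric part $\fp$, and $G=K\exp\fp$ with $K=G\cap\mathrm O(d)$. Suppose that every $L_z$ is $G$-invariant. Each $Z\in\fp$ then has a charge $\frac12\theta^\top Z\theta$, whose gradient is the symmetry field $Z\theta$. The fields generated by $\fk$ are not gradients and have no such charges.

Finally, an \textbf{attractor} of a flow is a compact invariant set that attracts a neighborhood of itself uniformly. Its \textbf{basin} is the set of points whose trajectories approach it.

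\section{Main Results: The Motion of SGD Along an Orbit}\label{sec:main}

\subsection{The Law of Motion}

We first complete the Noether flow to a closed equation and relate that equation to SGD.

\begin{theorem}[Law of motion]\label{thm:law}
On a regular orbit $\cO$ there is a unique smooth tangent vector field $F$, the \textbf{drift}, such that every symmetry field $X$ satisfies
\begin{equation}\label{eq:law}
\ip FX=\ip{HC}{DX}=-\tfrac14\ip{\nabla S}{X}+\ip{\Omega}{DX}.
\end{equation}
Let $\varphi_s$ be its flow and $\pi$ the nearest-point projection onto $\cO$. In (a) and (c), assume that gradient flow from $\theta_0$ converges to $m\in\cO$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \textbf{(Constant steps).} If $\varphi_s(m)$ exists on $[0,T]$, then $\theta_{\lfloor s/\eta^2\rfloor}\to\varphi_s(m)$ in probability as $\eta\to0$, uniformly on compact subsets of $(0,T]$.
\item \textbf{(Tracking).} Let the steps be slowly decaying. Almost surely on the event that $\theta_k$ approaches a compact subset of $\cO$, we have for every $T$
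\[
\lim_{j\to\infty}\ \max_{k\ge j,\ s_k-s_j\le T}\|\theta_k-\varphi_{s_k-s_j}(\pi\theta_j)\|=0 .
\]
\item \textbf{(Attractors).} Let the steps be slowly decaying. If $m$ lies in the basin of an attractor $\Lambda$ of $F$, then $\Pr[\dist(\theta_k,\Lambda)\to0]\to1$ as $k_0\to\infty$.
\end{enumerate}
\end{theorem}

The limit in (a) is that of \cite[Theorem 4.6]{lwa} with no tangential noise. Parts (b) and (c) extend it to infinite time, using the pseudotrajectory idea of \citet{benaim}. Since $\nabla^2L(g\theta)=g^{-\top}\nabla^2L(\theta)g^{-1}$ for a linear symmetry $g$, equation \eqref{eq:law} is also an evolution law for the whole Hessian.

If $X$ is the gradient of a charge, then $DX$ is symmetric and the last term of \eqref{eq:law} vanishes. What remains is the Noether flow of \cite[Corollary 2]{toolbox}. In general the last term pairs the circulation with the curl of $X$, and we call it the \textbf{holonomy}. The mechanism is that of a falling cat \cite{montgomery}. Under a rotation symmetry, each SGD step has exactly zero angular momentum. If the fluctuations circulate, the mean position must turn the other way.

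\subsection{Universality}

Fix a rank $h$ and a matrix $M\in\GL_h$. Consider bilinear regression with an intercept:
\begin{equation}\label{eq:model}
L_z(\bU,\bV,b)=\tfrac12\big(x^\top\bU\bV^\top x'+b-y\big)^2,\qquad \bU,\bV\in\R^{n\times h},\quad b\in\R .
\end{equation}
The sample $z=(x,x',y)$ is drawn uniformly from a finite data set, and $n\ge h$ is arbitrary. We call the data set \textbf{admissible} if linear least squares in the unconstrained variables $(W,b)$, with $W$ in place of $\bU\bV^\top$, has the unique solution $W_\star=\diag(M,0)$, $b=0$.

All admissible data sets have the same global minimizers. The intercept vanishes, as do all rows of $\bU,\bV$ below the top $h\times h$ blocks $U,V$. The minimizers thus form the regular orbit
\[
\cO_M=\{(U,V):UV^\top=M\}
\]
of the action $(U,V)\mapsto(Ug,Vg^{-\top})$ of $\GL_h$. Here $K=\mathrm O(h)$, and the charges are, up to scale, the entries of $\mu=U^\top U-V^\top V$.

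\begin{theorem}[Universality]\label{thm:univ}
For a smooth vector field $F_\star$ on $\cO_M$, the following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \textbf{(Realizability).} There are admissible data sets whose drifts converge to $F_\star$, with all derivatives, uniformly on compact sets.
\item \textbf{(Symmetry constraints).} The field $F_\star$ is $\mathrm O(h)$-equivariant, and there are constant matrices $B_1,B_2\succeq0$ such that along $F_\star$
\begin{equation}\label{eq:noether}
\dot\mu=V^\top B_2V-U^\top B_1U .
\end{equation}
\end{enumerate}
\end{theorem}

Equation \eqref{eq:noether} is the Noether flow of this model. It involves only $h(h+1)$ numbers that depend on the data. The other $h(h-1)/2$ components of the drift can approximate any smooth functions on $\cO_M/K$. In this sense, the known consequences of symmetry are already a complete list.

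\paragraph{Attention.}
The same drifts occur for the model $v\,\sigma(x^\top\bU\bV^\top x'+b)$ under the square loss, where $\sigma$ is the logistic function and $v$ is part of the input. This is a softmax attention head with query token $x$, key tokens $x'$ and $0$, values $v$ and $0$, and a trained positional bias $b$. Indeed, in the data sets we construct, the residuals at each input come in pairs $\pm r$. Keep these residuals and set $v=1/\sigma'(x^\top W_\star x')$. The global minimizers are unchanged, and so are $H$ and $\Sigma$ on them. By \eqref{eq:law}, the drift is unchanged too.

\subsection{Which Symmetries Force an Equilibrium}

Let $\cO$ be a regular orbit that is a single orbit of a reductive symmetry group $G$. The \textbf{noise equilibrium} $\cE\subset\cO$ is the set where all charges have zero drift. We say that the noise is \textbf{confining} if $S$ has compact sublevel sets on $\cO$.

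\begin{theorem}[Classification]\label{thm:class}
If the noise is confining, then $\cE$ is the set of minimizers of $S$ on $\cO$, and it is a single $K$-orbit. With slowly decaying steps, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \textbf{(Convergence).} Suppose that the noise is confining, and that $[\fk,\fp]=0$ or $H\Sigma=\Sigma H$ on $\cO$. If gradient flow from $\theta_0$ converges to a point of $\cO$, then $\Pr[\dist(\theta_k,\cE)\to0]\to1$ as $k_0\to\infty$.
\item \textbf{(Converse).} Every reductive group with $[\fk,\fp]\ne0$ acts, in a faithful representation that respects transposition, on a finite-sum problem with a regular orbit of global minimizers and confining noise for which $\Pr[\dist(\theta_k,\cE)\to0]=0$ for all $\theta_0$ and $k_0$.
\end{enumerate}
\end{theorem}

The description of $\cE$ follows from the convexity argument of Kempf and Ness \cite{kempf,richardson}; for one generator, see \cite[Theorem 4.3]{equilibrium}. The neuron rescalings of a ReLU network have $\fk=0$. Part (a) therefore applies at any depth, on every regular rescaling orbit with confining noise near which the loss is smooth. The group $\GL_h$ with $h\ge2$, which acts on query--key products and low-rank adapters, falls under (b).

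\section{Dynamical Consequences: Cycles, Chaos and Sharpness}\label{sec:dyn}

Take $M=I$ in \eqref{eq:model}. The Gram matrix $P=UU^\top$ identifies $\cO_I/K$ with the positive definite matrices, and the drift descends to this quotient. Motion in the quotient changes the geometry of the learned features and is more than a rotation of them.

\subsection{Every Flow Occurs}

\begin{corollary}\label{cor:flows}
Let $Y$ be a smooth vector field on a closed manifold $\cM$, let $h(h-1)\ge4\dim\cM>0$, and let $\varepsilon>0$. There is an admissible data set whose drift on $\cO_I/K$ has an attractor that is $C^1$-diffeomorphic to $\cM$, and on which the drift is $\varepsilon$-close to $Y$ in $C^1$.
\end{corollary}

By \Cref{thm:law}, SGD started near this attractor converges to it with probability tending to one as $k_0\to\infty$, and then tracks its flow forever. For example, let $Y$ be the geodesic flow of a closed hyperbolic surface, so that $\dim\cM=3$. This flow is Anosov, and so are its small $C^1$ perturbations \cite{anosov}. Hence small-step SGD has a chaotic attractor at rank $4$.

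\subsection{Sharpness Need Not Converge}

\begin{corollary}\label{cor:sharp}
For $h=3$ there are an admissible data set and a nonempty open set of initializations with the following property. With slowly decaying steps, and with probability tending to one as $k_0\to\infty$, the iterates are bounded, $(\bU_k\bV_k^\top,b_k)\to(W_\star,0)$, and
\[
\liminf_{k\to\infty}\lambda_{\max}\big(\nabla^2L(\theta_k)\big)<\limsup_{k\to\infty}\lambda_{\max}\big(\nabla^2L(\theta_k)\big).
\]
\end{corollary}

Here the Gram matrix approaches a limit cycle, and phases of sharpening and flattening alternate forever. No function of the Gram matrix decreases strictly along a cycle, so no rotation-invariant implicit regularizer describes this motion.

\section{Consequences for Linear Networks}\label{sec:linear}

We now turn to standard data. In this section $y=Mx+\epsilon$, where $x$ and $\epsilon$ are bounded and independent, $\E\epsilon=0$, $\E xx^\top=\Sigma_x\succ0$, and $\E\epsilon\epsilon^\top=N\succ0$. The steps are slowly decaying.

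\subsection{Anisotropic Noise: The Equilibrium Fails}

Let $L_z=\frac12\|UV^\top x-y\|^2$ with $U,V\in\R^{h\times h}$, $h\ge2$, $M\in\GL_h$ and $\Sigma_x=I$. The global minimizers form $\cO_M$. The noise equilibrium, computed in \cite[Section 5.2]{equilibrium}, is
\begin{equation}\label{eq:balance}
\cE=\{(U,V)\in\cO_M:\ V^\top V=U^\top\bar NU\},\qquad \bar N=hN/\Tr N .
\end{equation}

\begin{corollary}\label{cor:two}
The drift has a zero on $\cO_M$ if and only if $N$ commutes with $MM^\top$. If they do not commute, SGD converges to a point of $\cO_M$ with probability zero. Moreover, for Lebesgue-almost every $(M,N)$, we have $\Pr[\dist(\theta_k,\cE)\to0]=0$ from every initialization.
\end{corollary}

The computation in \cite{equilibrium} is correct: all charges have zero drift on $\cE$. But the holonomy carries the parameters off $\cE$, after which the charges move again. Thus $\cE$ is generically not the limit of SGD, even up to rotations and even as the steps vanish.

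\subsection{Isotropic Noise: Platonic Representations}

\citet{platonic} show that minimizers of an entropic loss in deep linear networks have perfectly aligned representations. For isotropic noise, \Cref{thm:class} gives this conclusion for SGD itself.

\begin{corollary}\label{cor:plato}
Let $L_z=\frac12\|W_D\cdots W_1x-y\|^2$, let all hidden widths equal $\operatorname{rank}M\ge1$, and let $N$ be a multiple of the identity. Suppose that gradient flow from $\theta_0$ converges to a global minimizer. With probability tending to one as $k_0\to\infty$, the kernel $\ip{W_l\cdots W_1x}{W_l\cdots W_1x'}$ of every hidden layer converges to a positive multiple of
\[
(Mx)^\top\big((M\Sigma_xM^\top)^{+}\big)^{1/2}(Mx'),
\]
where $+$ denotes the pseudoinverse.
\end{corollary}

This kernel depends only on the clean labels. It is the same for all layers and depths, and for all invertible linear encodings of the input.

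\section{Discussion}

Symmetry determines the drift of the charges, and for bilinear models it imposes no further constraint beyond equivariance. When rotations commute with stretches, the remaining motion is a rotation and leaves curvature unchanged. Otherwise it can reshape the Hessian and the features indefinitely.

\paragraph{Entropy and holonomy.}
Predictions obtained by minimizing gradient noise keep the term $-\frac14\nabla S$ of \eqref{eq:law} and omit the holonomy. Both terms have the same order in the step size, so reducing the step size does not improve this approximation. \Cref{thm:class}(a) gives two conditions under which it identifies the correct limit.

\paragraph{Limitations and future directions.}
\begin{itemize}[leftmargin=1.2em]
\item \textbf{Typical data.} The data sets in \Cref{thm:univ} are constructed for the purpose, and their dimension and label variance grow with the accuracy. \Cref{cor:two} shows that failure of the equilibrium is generic in a standard model. We do not know how often cycles or chaos occur in practice.
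\item \textbf{Other regimes.} We treat small steps near a regular orbit. Singular minimizers, weight decay and adaptive optimizers are not covered.
\end{itemize}

\appendix
\section{Proofs}

\subsection{Proof of \Cref{thm:law}}

\paragraph{The drift.}
Near $\cO$, write $\theta=m+\nu$ with $m=\pi\theta$ and $\nu$ normal to $\cO$. Let $\Pi_m$ be the orthogonal projection onto $T_m\cO$. For normal vectors, put $\kappa_m(\nu,\nu')=\frac12\Pi_m\nabla^3L(m)[\nu,\nu']$. Then
\[
\Pi_m\nabla L(m+\nu)=\kappa_m(\nu,\nu)+O(\|\nu\|^3).
\]
Let $X$ be a symmetry field. Differentiating $\ip{\nabla L}X=0$ gives $HX(m)=0$, so $X(m)$ is tangent. The second-order terms of the same identity give
\[
\ip{\kappa_m(\nu,\nu)}{X(m)}=-\ip{H\nu}{DX\,\nu}.
\]
Write $\kappa[C]=\sum_{ij}C_{ij}\kappa(e_i,e_j)$ in an orthonormal basis of the normal space. Then $F(m)=-\kappa_m[C]$ is smooth and satisfies $\ip FX=\ip{HC}{DX}$. It is unique because the vectors $X(m)$ span $T_m\cO$.

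Differentiating $\ip{\nabla L_z}X=0$ gives $DX^\top\nabla L_z=-\nabla^2L_z\,X$, the second-order symmetry identity of \cite{kunin,toolbox}. Hence $\ip\Sigma{DX}=-\frac12\ip{\nabla S}X$. Since $HC=\frac12\Sigma+\Omega$, equation \eqref{eq:law} follows.

\paragraph{A corrected projection.}
We use a second-order version of the projection in \cite{katzenberger,lwa}. Since $H$ is positive definite on the normal space, there is a unique symmetric bilinear map $\chi_m$ on that space with
\[
\chi_m(H\nu,\nu')+\chi_m(\nu,H\nu')=-\kappa_m(\nu,\nu').
\]
It satisfies $\chi_m[\Sigma]=\chi_m[HC+CH]=F(m)$. Set $\Phi(m+\nu)=m+\chi_m(\nu,\nu)$. At $\theta=m+\nu$, uniformly for $m$ in compact sets,
\begin{equation}\label{eq:phi}
D\Phi\,\nabla L=O(\|\nu\|^3),\qquad D\Phi\,\nabla L_z=O(\|\nu\|),\qquad \tfrac12\E\, D^2\Phi[\nabla L_z,\nabla L_z]=F(m)+O(\|\nu\|).
\end{equation}
The last two estimates hold because $\nabla L_z(m)$ is normal. For the first, $\pi$ is constant on normal fibers, so $D\pi(\theta)=(\Pi_m+O(\|\nu\|))\Pi_m$. In the direction $\nabla L(\theta)$, the point $m$ therefore changes at rate $\kappa_m(\nu,\nu)+O(\|\nu\|^3)$, and $\nu$ changes at rate $H\nu+O(\|\nu\|^2)$. The quadratic terms in $D\Phi\,\nabla L$ cancel by the definition of $\chi_m$.

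\paragraph{A tracking estimate.}
Both step schedules satisfy $0\le\eta_k-\eta_{k+1}\le\eta_k^3$. The next lemma uses only this property, so it can be applied from any starting index.

\begin{lemma}\label{lem:track}
Fix a compact set $\cK\subset\cO$ and $T>0$. There are $a,c,c',\delta_0>0$ with the following property. Let $\eta_0,\delta\le\delta_0$, $\pi\theta_0\in\cK$ and $\|\theta_0-\pi\theta_0\|\le\delta$. Let $k_\star$ be the first $k$ for which $\pi\theta_k\in\cK$ fails, and let $k_{\max}\le\infty$. Put
\[
\rho_k=\prod_{i<k}(1-a\eta_i),\qquad \varepsilon_k=2\delta\rho_k^{1/8}+\eta_k^{1/5}.
\]
With probability at least $1-c'\sum_{k\le k_{\max}}\exp(-c\eta_k^{-1/5})$,
\[
\|\theta_k-\pi\theta_k\|\le\varepsilon_k,\qquad \|\pi\theta_k-\varphi_{s_k-s_j}(\pi\theta_j)\|\le c'\varepsilon_j
\]
for all $j\le k\le\min(k_\star,k_{\max})$ with $s_k-s_j\le T$.
\end{lemma}

\begin{proof}
Write $\theta_k=m_k+\nu_k$. In a thin tube over a compact neighborhood of $\cK$, the function $\|\nu\|^2$ is smooth with gradient $2\nu$, and $2\ip\nu{\nabla L}\ge a\|\nu\|^2$ for some $a>0$. In this tube,
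\begin{equation}\label{eq:rec}
\|\nu_{k+1}\|^2\le(1-a\eta_k)\|\nu_k\|^2+\xi_k+O(\eta_k^2),
\end{equation}
where $\xi_k=O(\eta_k\|\nu_k\|)$ is a martingale difference. Let $r_k=4\delta^2\rho_k^{1/4}+\eta_k^{4/5}\le\varepsilon_k^2$. Stop the process at $k_\star$ or when $\|\nu_k\|^2>r_k$, whichever comes first. Set all martingale differences to zero from then on.

For small $\delta_0$ we have $\eta_{k+1}/\eta_k\ge1-\eta_k^2\ge(1-a\eta_k)^{1/4}$. Thus $\eta_k\rho_k^{-1/4}$ and $r_k\rho_k^{-1/4}$ are nondecreasing. Telescoping gives $\sum_{j<k}\eta_j(\rho_k/\rho_{j+1})^{1/2}\le2/a$. Together these yield
\[
\sum_{j<k}\frac{\rho_k}{\rho_{j+1}}\eta_j^2=O(\eta_k),\qquad \sum_{j<k}\Big(\frac{\rho_k}{\rho_{j+1}}\Big)^2\eta_j^2r_j=O(\eta_kr_k).
\]
Iterating \eqref{eq:rec} now gives $\|\nu_k\|^2\le r_k/2+\sum_{j<k}(\rho_k/\rho_{j+1})\xi_j$, up to and including the stopping time. By Azuma's inequality, the sum exceeds $r_k/2$ with probability at most $\exp(-cr_k/\eta_k)\le\exp(-c\eta_k^{-1/5})$. A union bound proves the first estimate.

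By \eqref{eq:phi}, Taylor's formula and $\eta_i\le r_i$, before the stopping time we have
\[
\Phi(\theta_{i+1})-\Phi(\theta_i)=\eta_i^2F(m_i)+\zeta_i+O(\eta_ir_i^{3/2}),
\]
where $\zeta_i=O(\eta_ir_i^{1/2})$ is a martingale difference. Consider a window of slow length at most $T$ that starts at $j$. Over this window,
\[
\sum\eta_ir_i^{3/2}=O\big(\delta^3\rho_j^{3/8}+\eta_j^{1/5}\big),\qquad \sum\eta_i^2r_i=O\big(\eta_j^{4/5}\big).
\]
By the maximal Azuma inequality, all partial sums of the $\zeta_i$ in the window have norm at most $\eta_j^{1/5}$, except with probability $O(\exp(-c\eta_j^{-2/5}))$. Take a union bound over $j$. Since $\Phi(\theta_i)=m_i+O(r_i)$, we obtain
\[
m_k=m_j+\sum_{j\le i<k}\eta_i^2F(m_i)+O(\varepsilon_j).
\]
Cut $F$ off outside a compact neighborhood of $\cK$ in $\cO$, so that it is Lipschitz and complete. Gr\"onwall's inequality gives the second estimate for the cut-off flow. For small $\delta_0$, this estimate keeps the trajectory in the region where the cutoff has no effect.
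\end{proof}

\paragraph{Part (a).}
While $\sum\eta_i$ stays bounded, the accumulated noise has variance $O(\eta_0)$. By Doob's and Gr\"onwall's inequalities, SGD then converges in probability to gradient flow as $\eta_0\to0$. So for every $\delta>0$ there is a deterministic index $k_1$, with $s_{k_1}\to0$, such that $\|\theta_{k_1}-m\|\le\delta$ with probability tending to one. This holds for both schedules.

Apply \Cref{lem:track} from $k_1$, with $k_{\max}=\lceil T/\eta^2\rceil$ and with $\cK$ a compact neighborhood of $\varphi_{[0,T]}(m)$. For small $\delta$, the estimate excludes an exit from $\cK$. Let $\eta\to0$ and then $\delta\to0$.

\paragraph{Part (b).}
Fix $T$, a compact set $\cK_0\subset\cO$, a compact neighborhood $\cK$ of it, and a small $\delta$. Consider the event that $\dist(\theta_k,\cK_0)\le\delta$ for all $k\ge j$ and the conclusion fails. Since $\varepsilon_k\to0$, the lemma applied from index $j$ bounds its probability by $c'\sum_{k\ge j}\exp(-c\eta_k^{-1/5})$. These bounds tend to zero and the events increase with $j$, so every such event is null. Countably many $T$ and $\cK_0$ suffice.

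\paragraph{Part (c).}
For small $r$, the closed $r$-neighborhood $\mathcal U$ of $\Lambda\cup\{m\}$ in $\cO$ is a compact subset of the basin. Choose $T$ so that $\varphi_s(\mathcal U)$ lies within $r/2$ of $\Lambda$ for all $s\ge T$. Let $\cK$ be a compact neighborhood, inside the basin, of the closure of $\bigcup_{s\ge0}\varphi_s(\mathcal U)$.

Apply the lemma from $k_1$, with horizon $T+1$, $k_{\max}=\infty$ and small $\delta$. Its failure probability tends to zero as $k_0\to\infty$. Divide time into windows whose slow lengths lie in $[T,T+1]$. By induction, $\pi\theta_k$ starts each window in $\mathcal U$ and never leaves $\cK$. Finally, $\varepsilon_k\to0$ and $\Lambda$ attracts $\cK$ uniformly. Part (b), with arbitrarily long horizons, gives $\dist(\theta_k,\Lambda)\to0$. \qed

\medskip
We will use the following consequence of (b) twice.

\begin{lemma}\label{lem:miss}
Let the steps be slowly decaying, and let $\cE\subset\cO$ be an orbit of a compact group $K$ of orthogonal symmetries. If $F$ is not tangent to $\cE$, then $\Pr[\dist(\theta_k,\cE)\to0]=0$.
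\end{lemma}

\begin{proof}
The formula $F=-\kappa[C]$ shows that $F$ is $K$-equivariant. Thus $\dist(\varphi_T(m),\cE)$ does not depend on $m\in\cE$, and it is positive for small $T>0$. On the event $\dist(\theta_k,\cE)\to0$, this contradicts the conclusion of \Cref{thm:law}(b).
\end{proof}

\subsection{Proof of \Cref{thm:univ}}\label{app:univ}

The symmetry fields are $X_Z=(\bU Z,-\bV Z^\top,0)$ for $Z\in\R^{h\times h}$. Let $J$ be the Jacobian of $(\bU,\bV,b)\mapsto(\bU\bV^\top,b)$ at a point of $\cO_M$. Its kernel is the tangent space of $\cO_M$. For admissible data,
\[
H=J^\top\mathcal AJ,\qquad \Sigma=J^\top\mathcal BJ,
\]
where $\mathcal A\succ0$ and $\mathcal B$ are the Hessian and the noise covariance in the variables $(W,b)$. In particular, $\cO_M$ is regular.

\paragraph{Necessity.}
Every drift is $\mathrm O(h)$-equivariant. With residual $r$, the sample gradients are $\nabla_\bU L_z=rxx'^\top\bV$ and $\nabla_\bV L_z=rx'x^\top\bU$. For symmetric $Z$, equation \eqref{eq:law} reads $\Tr(\dot\mu Z)=\ip\Sigma{DX_Z}$. This is \eqref{eq:noether}, with $B_1$ and $B_2$ the top $h\times h$ blocks of $\E[r^2\|x'\|^2xx^\top]$ and $\E[r^2\|x\|^2x'x'^\top]$.

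As a function on $\cO_M$, the right side of \eqref{eq:noether} depends linearly on $(B_1,B_2)$. The rescaling $(tU,V/t)$ shows that this dependence is injective. Hence condition (b) is closed under limits, and (a) implies (b).

\paragraph{Sufficiency.}
We parameterize $\cO_M$ by $V\in\GL_h$. For a tangent field $F$, define the antisymmetric matrix $\omega(V)$ by
\[
\ip F{X_Y}=\ip{\omega(V)}{Y^\top}\qquad\text{for all antisymmetric }Y .
\]
The field $F$ and the pair $(\dot\mu,\omega)$ determine each other linearly, with smooth coefficients. Equivariance gives $\omega(Vk)=k^\top\omega(V)k$ for $k\in\mathrm O(h)$. Equivalently,
\begin{equation}\label{eq:omega}
\omega(V)=V^\top p(Q)V,\qquad Q=VV^\top,
\end{equation}
where $p(Q)=Q^{-1/2}\omega(Q^{1/2})Q^{-1/2}$ is smooth and antisymmetric. By approximation we may assume $B_1,B_2\succ0$. It then suffices to realize \eqref{eq:noether} exactly while approximating an arbitrary function \eqref{eq:omega}. All limits below are locally uniform with all derivatives.

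\paragraph{Step 1: a family of data sets.}
Identify $\ell\times h$ matrices with $\R^\ell\otimes\R^h$. Call a quadratic form on this space \emph{separable} if it is a finite sum of squares $\ip T\cdot^2$ with $T$ of rank one. Fix a separable $A\succ0$, a vector $a\in\R^\ell\otimes\R^h$, and numbers $\varepsilon,\tau>0$. Let $n=h+1+\ell$. We name three parts of $\Delta=W-W_\star$:
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item $w'\in\R^h$ consists of the first $h$ entries of row $h+1$;
\item $w''\in\R^h$ consists of the first $h$ entries of column $h+1$;
\item $w\in\R^\ell\otimes\R^h$ consists of the first $h$ entries of each of the last $\ell$ rows.
\end{itemize}
Let $\Delta_{\rm rest}$ denote the other entries. For small $\varepsilon$, there is an admissible data set with quadratic forms
\begin{equation}\label{eq:AB}
\begin{aligned}
\mathcal A&=w'^\top B_2w'+w''^\top B_1w''+\tau\|\Delta_{\rm rest}\|^2+w^\top(A+\varepsilon^2A')w-2\varepsilon b\,a^\top w+b^2,\\
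\mathcal B&=w'^\top B_2w'+w''^\top B_1w''+2\varepsilon^{-2}b^2,
\end{aligned}
\end{equation}
where $A'$ is independent of $\varepsilon$ and $\tau$.

To build it, take a list $(T_i,r_i)_{i\le N}$ of numbers $r_i$ and $n\times n$ matrices $T_i$ of rank at most one. Form the $2N$ samples with $xx'^\top=\sqrt N\,T_i$ and $y=x^\top W_\star x'\pm r_i$. Then $(W_\star,0)$ is a least-squares solution, and
\[
\mathcal A=\sum_i\big(\ip{T_i}\Delta+b/\sqrt N\big)^2,\qquad \mathcal B=\sum_ir_i^2\big(\ip{T_i}\Delta+b/\sqrt N\big)^2 .
\]
A pair $\pm T/\sqrt2$ contributes $\ip T\Delta^2$ with no cross term in $b$. Use such pairs with $r_i=1$ for the terms in $B_1,B_2$, and with $r_i=0$ for the terms in $\tau$ and $A$. Next add $\ell$ entries with $r_i=0$, each consisting of one row of $-\varepsilon\sqrt N\,a$ in the position of the corresponding row of $w$. These produce the cross term and $A'$. Finally add $T_i=0$, with $r_i$ chosen so that $b^2$ has coefficient $2\varepsilon^{-2}$ in $\mathcal B$. The length $N$ does not depend on $\varepsilon$ or $\tau$, and $\mathcal A\succ0$ for small $\varepsilon$.

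\paragraph{Step 2: their drift.}
A variation $u$ of a lower row of $\bU$ changes the first $h$ entries of that row of $W$ by $Vu$. Similarly, a variation $v$ of a lower row of $\bV$ changes a column of $W$ by $Uv$. Hence $H$, $\Sigma$, $C$ and $DX_Z$ are block diagonal, with the following blocks.

On row $h+1$ of $\bU$ we have $H=\Sigma=V^\top B_2V$, and on row $h+1$ of $\bV$ we have $H=\Sigma=U^\top B_1U$. No other row has noise, so \eqref{eq:noether} holds exactly. These two blocks have no circulation. On $U$, $V$ and the last $\ell$ rows of $\bV$, we have $C=0$. In particular, the drift does not depend on $\tau$.

The remaining block consists of the last $\ell$ rows of $\bU$ and the intercept. Put $\widetilde V=I_\ell\otimes V$. Write $\widehat a=\widetilde V^\top a$, and $\widehat A=\widetilde V^\top A\widetilde V$, with the same notation for other matrices. On this block,
\[
H=\begin{pmatrix}\widehat A_\varepsilon&-\varepsilon\widehat a\\-\varepsilon\widehat a^\top&1\end{pmatrix},\qquad
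\Sigma=\begin{pmatrix}0&0\\0&2\varepsilon^{-2}\end{pmatrix},\qquad
C=:\begin{pmatrix}C_0&\varepsilon^{-1}c_1\\\varepsilon^{-1}c_1^\top&\varepsilon^{-2}c_2\end{pmatrix},
\]
where $A_\varepsilon=A+\varepsilon^2A'$. The equation $HC+CH=\Sigma$ becomes
\[
c_2=1+\varepsilon^2\widehat a^\top c_1,\qquad (I+\widehat A_\varepsilon)c_1=c_2\widehat a+\varepsilon^2C_0\widehat a,\qquad \widehat A_\varepsilon C_0+C_0\widehat A_\varepsilon=\widehat ac_1^\top+c_1\widehat a^\top .
\]
This linear system is uniquely solvable at $\varepsilon=0$, so its solution is smooth in $(\varepsilon,V)$ near $\varepsilon=0$. The upper left block of $HC$ is $\widehat A_\varepsilon C_0-\widehat ac_1^\top$. At $\varepsilon=0$, in an eigenbasis of $\widehat A$ with eigenvalues $\lambda_i$, its entries are $\psi(\lambda_i,\lambda_j)\widehat a_i\widehat a_j$, where
\[
\psi(\lambda,\lambda')=\frac{\lambda}{\lambda+\lambda'}\Big(\frac1{1+\lambda}+\frac1{1+\lambda'}\Big)-\frac1{1+\lambda'}=\frac{\lambda-\lambda'}{(\lambda+\lambda')(1+\lambda)(1+\lambda')}.
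\]
Let $\Psi_{\widehat A}$ denote entrywise multiplication by $\psi(\lambda_i,\lambda_j)$ in this basis. Let $\Tr_1$ denote the sum of the $\ell$ diagonal $h\times h$ blocks. For symmetric $\Gamma$, define
\[
\omega_{A,\Gamma}(V)=\Tr_1\Psi_{\widehat A}[\widehat\Gamma].
\]
Since $DX_Y$ acts on each row by $Y^\top$, the function $\omega$ of our drift tends to $\omega_{A,aa^\top}$ as $\varepsilon\to0$.

Let $\cW$ be the closure of the set of all $\omega_{A,aa^\top}$, over all $\ell$, all $a$ and all separable $A\succ0$. It remains to show that $\cW$ contains every function \eqref{eq:omega}.

\paragraph{Step 3: $\cW$ is a vector space.}
The pair $A_1\oplus A_2$, $a_1\oplus a_2$ produces the sum of the functions of $(A_1,a_1)$ and $(A_2,a_2)$. So $\cW$ is a convex cone, and it contains $\omega_{A,\Gamma}$ for every $\Gamma\succeq0$. Since $\psi(\lambda,\lambda)=0$, we have $\omega_{A,\Gamma}=\omega_{A,\Gamma+tA}$ for every $t$. Taking $t$ large shows that $\omega_{A,\Gamma}\in\cW$ for every symmetric $\Gamma$. In particular, $\cW=-\cW$.

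\paragraph{Step 4: polynomials in $\cW$.}
If $\widehat A\,\Xi+\Xi\widehat A=\widehat\Gamma$, then
\[
\Psi_{t\widehat A}[\widehat\Gamma]=(I+t\widehat A)^{-1}(\widehat A\,\Xi-\Xi\widehat A)(I+t\widehat A)^{-1}.
\]
Thus $\omega_{tA,\Gamma}(V)$ is smooth in $(t,V)$ up to $t=0$. Its Taylor coefficients at $t=0$ lie in $\cW$, because $\cW$ is a closed vector space. We have
\[
\psi(t\lambda,t\lambda')=\sum_{k\ge0}(-t)^k\,\frac{\lambda^{k+1}-\lambda'^{\,k+1}}{\lambda+\lambda'},
\]
and for odd $k$ the fraction equals $\sum_{j=0}^k(-1)^j\lambda^{k-j}\lambda'^{\,j}$. Therefore
\begin{equation}\label{eq:poly}
\Tr_1\sum_{j=0}^k(-1)^j\widehat A^{\,k-j}\,\widehat\Gamma\,\widehat A^{\,j}\in\cW\qquad(k\text{ odd}).
\end{equation}
This expression is polynomial in $A$. The separable positive definite matrices form a convex cone that spans $\mathrm{Sym}_\ell\otimes\mathrm{Sym}_h$, so they have nonempty interior in that space. Hence \eqref{eq:poly} holds for every $A\in\mathrm{Sym}_\ell\otimes\mathrm{Sym}_h$.

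Take $\ell=k+1$ and index the rows by $0,\dots,k$. With matrix units $E_{ij}$ and arbitrary $x_0,\dots,x_{k+1}\in\R^h$, choose
\[
A=\sum_{i=1}^kt_i\,(E_{i-1,i}+E_{i,i-1})\otimes x_ix_i^\top,\qquad
\Gamma=E_{k,0}\otimes x_{k+1}x_0^\top+E_{0,k}\otimes x_0x_{k+1}^\top .
\]
The coefficient of $t_1\cdots t_k$ in \eqref{eq:poly} lies in $\cW$. It is a sum over closed walks on the cycle $0,1,\dots,k,0$ that use each edge once, the edge from $k$ to $0$ being supplied by $\Gamma$. Such a walk is determined by its starting vertex and its direction.

Write $q(x,y)=x^\top Qy$ and $x\wedge y=xy^\top-yx^\top$. The forward walk from vertex $i$ occurs in the term $j=i$. It contributes
\[
(-1)^i\,V^\top x_{i+1}x_i^\top V\prod_{l\ne i}q(x_l,x_{l+1}),
\]
where $l$ ranges over $0,\dots,k$. The backward walk gives the transposed matrix and occurs in the term $j=k-i$, which has the opposite sign. So $\cW$ contains $V^\top p(Q)V$ for
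\begin{equation}\label{eq:walk}
p(Q)=\sum_{i=0}^k(-1)^i\,(x_{i+1}\wedge x_i)\prod_{l\ne i}q(x_l,x_{l+1}).
\end{equation}

\paragraph{Step 5: density.}
Fix $x\neq0$ and $x'$. The sequence $(x_0,x_1,x_2)=(x',x,x)$ gives $p=q(x,x)\,x\wedge x'$. A sequence that ends in $x$ can be extended in two ways, both of which keep $k$ odd.
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item Appending $(x,x)$ multiplies \eqref{eq:walk} by $q(x,x)^2$.
\item Appending $(y,y,x,x)$ multiplies \eqref{eq:walk} by $q(x,y)^2q(y,y)q(x,x)$. Indeed, the two new terms $y\wedge x$ and $x\wedge y$ have equal coefficients and cancel.
\end{itemize}
Let $\mathcal P$ be the unital algebra generated by these multipliers, over all $y$. We have obtained $p=f\,q(x,x)\,x\wedge x'$ for every $f\in\mathcal P$.

Substitute $y=x+tv$ in the second multiplier and take the coefficients of $t$ and $t^2$. This shows that $\mathcal P$ contains
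\[
q(x,x)^2,\qquad q(x,x)^3q(x,v),\qquad 5q(x,x)^2q(x,v)^2+q(x,x)^3q(v,v).
\]
Since $q(x,x)>0$, we can solve smoothly for $q(x,x)$, then $q(x,v)$, then $q(v,v)$. Finitely many vectors $v$ determine $Q$. Hence every smooth function of $Q\succ0$ is a smooth function of finitely many elements of $\mathcal P$, defined on an open set containing their joint range. By the Weierstrass approximation theorem with derivatives, $\mathcal P$ is dense among smooth functions of $Q\succ0$.

Thus $f(Q)\,V^\top(x\wedge x')V\in\cW$ for every smooth $f$. The matrices $x\wedge x'$ span the antisymmetric matrices, so $\cW$ contains every function \eqref{eq:omega}. \qed

\subsection{Proof of \Cref{thm:class}}

Invariance gives $\nabla L_z(g\theta)=g^{-\top}\nabla L_z(\theta)$. So $S$ is $K$-invariant, and by \eqref{eq:law}, $\cE$ is the critical set of $S$ on $\cO$. For $Z\in\fp$, the function
\[
t\mapsto S(e^{tZ}\theta)=\E\|e^{-tZ}\nabla L_z(\theta)\|^2
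\]
is a nonnegative combination of exponentials. It is therefore constant or strictly convex. If it is constant, confinement makes $e^{tZ}\theta$ bounded for $t\in\R$, which forces $Z\theta=0$. Since $G=K\exp\fp$, a critical point $\theta$ satisfies $S>S(\theta)$ outside $K\theta$. A minimizer exists by confinement. This proves the description of $\cE$.

\paragraph{Part (a).}
Write $F=-\frac14\nabla_{\cO}S+R$, where $\nabla_\cO$ is the gradient along $\cO$. If $H\Sigma=\Sigma H$, then $R=0$. Suppose instead that $[\fk,\fp]=0$. For $Y\in\fk$ and $Z\in\fp$, the product $YZ$ is antisymmetric, so $\ip{Y\theta}{Z\theta}=0$. Thus $T_\theta\cO$ is the orthogonal sum of $\fk\theta$ and $\fp\theta$. By \eqref{eq:law}, $R\perp\fp\theta$, and hence $R\in\fk\theta$.

In both cases $\cE$ is invariant and $\dot S=-\frac14\|\nabla_\cO S\|^2$. On a sublevel set of $S$, this rate is bounded away from zero outside any neighborhood of $\cE$. Hence $\cE$ is an attractor with basin $\cO$, and \Cref{thm:law}(c) applies.

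\paragraph{Part (b).}
Let $G\subset\GL_h$ act on the model \eqref{eq:model} with $M=I$, and let $\cO_G=\{(g,g^{-\top}):g\in G\}$. Choose $Y\in\fk$ and $Z_0\in\fp$ with $Z=[Y,Z_0]\ne0$. Then $Z\in\fp$. At $\theta=(e^{tZ_0},e^{-tZ_0})$,
\[
\ip{X_Y}{X_Z}=\Tr(Y^\top\mu Z)=-2t\|Z\|^2+O(t^3).
\]
Fix a small $t$ for which this is nonzero. The action is free, so the orthogonal complement of $\fp\theta$ in $T_\theta\cO_G$ has the same dimension as $\fk\theta$. The two spaces differ, so there is $R\in T_\theta\cO_G$ with $R\perp\fp\theta$ and $R\notin\fk\theta$.

Take $B_1=e^{-2tZ_0}$ and $B_2=e^{2tZ_0}$. For the data sets \eqref{eq:AB}, the total noise at the image of $\theta$ under $g\in G$ is $\|g\|^2+\|g^{-1}\|^2+\text{const}$. It is confining on $\cO_G$ and is minimized on the $K$-orbit of $\theta$. By Appendix~\ref{app:univ}, we can choose such a data set for which $\ip{F(\theta)}{X_{Y'}}$ is arbitrarily close to $\ip R{X_{Y'}}$ on a basis of elements $Y'\in\fk$. Also $F(\theta)\perp\fp\theta$, by \eqref{eq:noether}. The orthogonal projection of $F(\theta)$ onto $T_\theta\cO_G$ is then close to $R$, and so it is not in $\fk\theta$.

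It remains to make $\cO_G$ the set of minimizers. Choose a smooth nonnegative function on the manifold $\GL_h/G$ that vanishes only at the identity coset and has nondegenerate Hessian there. Add its value at the coset $UG$ to every sample loss, on the open invariant set $\{\det U\ne0\}$. The global minimizers now form the regular orbit $\cO_G$. On it, $\Sigma$ is unchanged, and $H$ changes only in the decoupled block $(U,V)$, where $C=0$. Thus $HC$ is unchanged, and the new drift is the projection considered above. \Cref{lem:miss} finishes the proof. \qed

\subsection{Proofs of \Cref{cor:flows,cor:sharp}}

We use the following case of the persistence theorem for normally hyperbolic manifolds \cite{fenichel,hps}. Suppose that a smooth vector field has a closed manifold $\cM_0$ of equilibria, and that all eigenvalues of its linearization transverse to $\cM_0$ have negative real part. Then every smooth field that is sufficiently $C^1$-close to it near $\cM_0$ has an attractor which is a $C^1$ manifold, $C^1$-close to $\cM_0$.

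Take $B_1=I$ and $B_2=\diag(1,2,\dots,h)$. Near $B_2^{1/2}$, use the coordinates $P=o\diag(p)o^\top$, with $o\in\mathrm{SO}(h)$ near $I$. At $U=o\diag(p)^{1/2}$ we have $V=o\diag(p)^{-1/2}$ and $\mu=\diag(p_i-1/p_i)$. The diagonal entries of \eqref{eq:noether} therefore give
\begin{equation}\label{eq:eig}
(1+p_i^{-2})\,\dot p_i=\beta_i(o)/p_i-p_i,\qquad \beta_i(o)=(o^\top B_2o)_{ii}.
\end{equation}
For any smooth antisymmetric matrix function $\Theta(P)$, the field $(\Theta U,\Theta V)$ is tangent to $\cO_I$, is equivariant, and preserves $\mu$. It adds $\Theta o$ to $\dot o$. So by \Cref{thm:univ}, equation \eqref{eq:eig} together with \emph{any} smooth equation for $\dot o$ is a limit of drifts on compact subsets of the chart.

By Whitney's theorem, $\cM$ embeds in an arbitrarily small neighborhood of $I$ in $\mathrm{SO}(h)$, which has dimension at least $2\dim\cM$. Take a tubular neighborhood with projection $\varpi$ onto $\cM$. Let $Y_0$ be the field that contracts its fibers linearly at unit rate, and let $Y_1$ be a lift of $Y$ through $\varpi$. Consider \eqref{eq:eig} together with
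\[
\dot o=Y_0(o)+\delta Y_1(o).
\]
For $\delta=0$, the set $\cM_0=\{(o,p):o\in\cM,\ p_i=\sqrt{\beta_i(o)}\}$ consists of equilibria. The linearization there is block triangular, with negative transverse eigenvalues.

For small $\delta>0$, choose a drift $F$ within $\delta^2$ of this system in $C^1$, on a fixed neighborhood of $\cM_0$. It has an attractor that is $C^1$-close to $\cM_0$. Regard $\varpi$ as a function of $(o,p)$. The attractor is then the image of a $C^1$ embedding $e$ of $\cM$ with $\varpi\circ e=\mathrm{id}$, and the derivative of $e$ is bounded independently of $\delta$. The induced field on $\cM$ is
\[
(D\varpi\,F)\circ e=\delta Y+O(\delta^2)\qquad\text{in }C^1 .
\]
Multiplying all residuals by $\delta^{-1/2}$ preserves admissibility and multiplies $F$ by $\delta^{-1}$. This proves \Cref{cor:flows}.

For \Cref{cor:sharp}, let $h=3$, let $\cM$ be a small circle through $I$, and let $Y$ have no zero. The attractor is then a periodic orbit close to $\cM_0$. Use a data set of the form \eqref{eq:AB} and increase $\tau$, which does not change the drift. For large $\tau$, the top eigenvalue of $H$ along the periodic orbit comes from the block $(U,V)$. It equals
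\[
\tau\big(\lambda_{\max}(UU^\top)+\lambda_{\max}(VV^\top)\big)=\tau\,(p_3+1/p_1).
\]
On $\cM_0$ we have $p_3+1/p_1\le\sqrt3+1$, with equality only at $o=I$. So for small $\delta$, the sharpness is not constant on the periodic orbit.

Gradient flow started sufficiently near a point of $\cO_I$ converges to a nearby point of $\cO_I$. Thus \Cref{thm:law}(c) applies on an open set of initializations, and SGD converges to the periodic orbit modulo $K$. By \Cref{thm:law}(b), with $T$ larger than the period, every point of that orbit is a limit point. \qed

\subsection{Proof of \Cref{cor:two}}

Let $P=UU^\top$ and $Q=VV^\top$. Here $S=h\Tr(NP)+\Tr N\,\Tr Q$, which is confining, and $\dot\mu=(\Tr N)V^\top V-hU^\top NU$. This gives \eqref{eq:balance}. Multiplying by $U$ and $U^\top$ turns the equilibrium condition into
\begin{equation}\label{eq:riccati}
P\bar NP=MM^\top .
\end{equation}
Its unique positive definite solution is $P=\bar N^{-1/2}(\bar N^{1/2}MM^\top\bar N^{1/2})^{1/2}\bar N^{-1/2}$. Thus on $\cE$, the matrix $N$ commutes with $P$ if and only if it commutes with $MM^\top$.

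\paragraph{The holonomy.}
Let $J$ be the Jacobian of $(U,V)\mapsto UV^\top$. Then $J^\top\xi=(\xi V,\xi^\top U)$ and $JJ^\top\xi=P\xi+\xi Q$. Also $H=J^\top J$ and $\Sigma=J^\top\mathcal BJ$, where $\mathcal B\xi=N\xi$. Index the rows of $\xi$ by an eigenbasis of $P$, with eigenvalues $p_i$, and its columns by an eigenbasis of $Q$, with eigenvalues $q_j$. Then $C$ is the covariance of $J^\top\xi$ for a centered random matrix $\xi$ with
\[
\E\,\xi_{ij}\xi_{i'j'}=\frac{N_{ii'}\,\delta_{jj'}}{p_i+p_{i'}+2q_j}.
\]
Put $\zeta=P\xi+\xi Q$, so that $HJ^\top\xi=J^\top\zeta$. For antisymmetric $Y$, equation \eqref{eq:law} gives
\[
\ip F{X_Y}=\Tr\big(V^\top\E[\zeta^\top\xi]\,VY\big)+\Tr\big(U^\top\E[\zeta\xi^\top]\,UY\big).
\]
The matrix $\E[\zeta^\top\xi]$ is diagonal in the eigenbasis of $Q$, so the first term vanishes. The antisymmetric part of $\E[\zeta\xi^\top]$ has entries
\[
\tfrac12N_{ii'}(p_i-p_{i'})\sum_j\frac1{p_i+p_{i'}+2q_j}.
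\]
Since $U$ is invertible, $F$ is orthogonal to every $X_Y$ exactly when $NP=PN$. It is orthogonal to every $X_Z$ with $Z$ symmetric exactly on $\cE$. This proves the criterion for a zero of $F$. By \Cref{thm:law}(b), a limit of SGD in $\cO_M$ is almost surely a fixed point of $\varphi$, which proves the second claim.

\paragraph{Non-invariance of $\cE$.}
On $\cE$, the matrix $\mu=U^\top(I-\bar N)U$ has the spectrum of $P(I-\bar N)$. The discriminant of its characteristic polynomial is analytic in the pair of positive definite matrices $(MM^\top,N)$. It is not identically zero: take $P=I$ and $\bar N$ with distinct eigenvalues in \eqref{eq:riccati}. So for almost every $(M,N)$, the matrix $\mu$ has simple spectrum on $\cE$, and $N$ does not commute with $MM^\top$.

Fix such a pair, and suppose that $F$ is tangent to $\cE$ at some point. Then $F=X_Y$ there, for an antisymmetric $Y$, and $0=\dot\mu=\mu Y-Y\mu$. An antisymmetric matrix that commutes with a symmetric matrix of simple spectrum is zero. Hence $F=0$ at that point, contrary to the criterion above. \Cref{lem:miss} completes the proof. \qed

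\subsection{Proof of \Cref{cor:plato}}

Let $h=\operatorname{rank}M$ and $N=\sigma^2I$. The global minimizers $\{W_D\cdots W_1=M\}$ form one free orbit of $\GL_h^{D-1}$. The Jacobian of the product maps onto the tangent space of the rank-$h$ matrices. Its kernel therefore has dimension $(D-1)h^2$, and the orbit is regular. On the orbit $\Sigma=\sigma^2H$, and
\[
S=\sigma^2\sum_{l=1}^D\|A_l\|^2\,\|B_{l-1}\Sigma_x^{1/2}\|^2,\qquad A_l=W_D\cdots W_{l+1},\quad B_l=W_l\cdots W_1,
\]
where empty products are identity matrices.

We check confinement. On a sublevel set, the term $l=1$ bounds $A_1$. Since $A_1B_1=M$, the norm of $B_1$ is bounded below, and the term $l=2$ then bounds $A_2$. Continuing in this way bounds every $A_l$, and the same argument from $l=D$ bounds every $B_l$. The group acts by $A_l\mapsto A_lg_l^{-1}$ and $B_l\mapsto g_lB_l$ for $0<l<D$, and these matrices have rank $h$. So all $g_l$ and $g_l^{-1}$ are bounded, and \Cref{thm:class}(a) applies.

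Stationarity of $S$ with respect to $g_l$ gives $A_l^\top A_l=c_lB_l\Sigma_xB_l^\top$ on $\cE$, for a constant $c_l>0$. Hence $(A_lA_l^\top)^2=c_lM\Sigma_xM^\top$. Since $B_l=A_l^+M$,
\[
B_l^\top B_l=M^\top(A_lA_l^\top)^+M=c_l^{-1/2}\,M^\top\big((M\Sigma_xM^\top)^+\big)^{1/2}M .
\]
This is the stated kernel. \qed

\end{document}
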